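\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE Sharp error bounds for a leave-one-out test of\\[0.2em]
causal identification with many binary instruments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\small
This study determines how the errors of the identification test of Apfel, Hatamyar, Huber and Kueck (2024) depend on the number of instruments. Their test treats each pre-treatment variable in turn as the instrument and reports identification if one of them passes a doubly robust test of level $\alpha$. Its asymptotic type 2 error is known to be at most $\alpha$. We consider $M$ binary instruments that are conditionally independent of the outcome and have propensity scores in $[\eps,1-\eps]$, and we let first the sample size and then $M$ grow. We prove that the worst-case type 2 error is $M^{-\kappa(\eps)+o(1)}$. The exponent is determined by a one-dimensional optimal transport problem, and $\kappa(\eps)\sim3\eps^{1/3}$ as $\eps\to0$. Independently randomized instruments with an additive first stage attain this rate. Under conditional mean independence alone, the bound $\alpha$ cannot be improved for any $M$. The same transport problem gives the smallest violation of validity that a rule based on the $M$ test statistics can uniformly detect in the most favourable design.
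\end{abstract}

\section{Introduction}

Whether a treatment is exogenous given observed control variables can be tested when an instrumental variable (IV) is available. Under causal faithfulness, a relevant IV that is independent of the outcome given the treatment and the controls certifies that covariate adjustment identifies the treatment effect \citep{HK}. \citet[henceforth AHHK]{AHHK} remove the need to name the IV in advance. They single out one pre-treatment variable at a time, control for all others, and report identification if some relevant candidate passes a doubly robust test of level $\alpha$.

Their Theorem 3 bounds the asymptotic probability of missing identification by $\alpha$, whatever the number $M$ of valid IVs. At the end of its proof they note that knowledge of the dependence between the $M$ tests could give sharper bounds. Independent tests would give $\alpha^M$, and their simulations are close to this benchmark. With binary IVs, $\alpha=0.3$ and 16,000 observations, a valid IV is selected in 68\% of the samples for $M=1$ and in 96\% for $M=3$.

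In this paper, we find out how far the bound can be improved. We consider binary IVs whose propensity scores lie in $[\eps,1-\eps]$, and we let first the sample size and then $M$ tend to infinity. There are three contributions.

(1) We characterize how dependent the tests can be when the IVs are conditionally independent of the outcome. Among the $M$ test statistics, a fixed proportion always contain mutually independent noise components of variance almost $v(\eps)$. We identify the best constant $v(\eps)$ and show that $v(\eps)\sim3\eps^{1/3}$ as $\eps\to0$. The joint distribution of the IVs, the controls and the treatment is otherwise unrestricted.

(2) We deduce that the worst-case type 2 error is $M^{-\kappa+o(1)}$ with $\kappa=v/(1-v)$. Many valid IVs therefore drive the error to zero in every design, but only a polynomial rate can be guaranteed. If the IVs are merely mean independent of the outcome, the bound $\alpha$ is sharp for every $M$.

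(3) We show that the same constant governs the type 1 error. In no design can a rule based on the $M$ statistics uniformly separate a valid IV from violations of $\sqrt{2a\log M}$ standard errors if $a<v$. For $a>v$, the rule of AHHK does so in a suitable design. A lower bound with a smaller constant holds for all tests based on the raw data.

To our knowledge, no bound on the type 2 error of this test that improves with $M$ was available before. Appendix \ref{app:lit} reviews related work and the origin of the tools we use.

Our argument has three steps. First, the leading principal components of the $M$ inverse probability weights carry little information per IV. They are thus almost independent of most single IVs, conditional on the preceding ones. Second, approximating a weight by a variable that is independent of its IV is a transport problem, and its smallest relative cost is $v(\eps)$. Third, a restricted invertibility theorem turns the variance left unexplained into independent noise. The matching example is built from the optimal transport map.

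Section \ref{sec:ass} states the assumptions. Section \ref{sec:dep} describes the dependence between the tests, and Section \ref{sec:err} derives the error bounds. Section \ref{sec:ex} works out an example in closed form, and Section \ref{sec:con} concludes. The proofs are in the appendix.

\section{Assumptions and limit distribution of the tests}\label{sec:ass}

Let $Y$ be the outcome and $D$ the treatment, which may be discrete or continuous. Let $Z=(Z_1,\dots,Z_M)$ be binary pre-treatment variables, and let the vector $X$ collect all remaining pre-treatment variables. We write $W=(D,X,Z)$, and $W_{[j]}$ for $W$ without $Z_j$. The data are $n$ i.i.d.\ copies of $(Y,W)$. The propensity score and the inverse probability weight of candidate $j$ are
\begin{equation}\label{eq:r}
p_j=\Prob(Z_j=1|W_{[j]}),\qquad r_j=\frac{Z_j}{p_j}-\frac{1-Z_j}{1-p_j}.
\end{equation}
Put $\mu(W)=\E[Y|W]$ and $U=Y-\mu(W)$. Let $\Delta_j$ be the change in $\mu(W)$ when $Z_j$ is switched from 0 to 1. In this notation, the score in eq.\ (7) of AHHK is
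\begin{equation}\label{eq:score}
\Delta_j^2+\Delta_j+(1+2\Delta_j)\,r_jU-\theta_j .
\end{equation}
Denote by $T_{n,j}$ the resulting t-statistic for $\theta_j=0$. The test reports identification if $|T_{n,j}|<c=\Phi^{-1}(1-\alpha/2)$ for some candidate that survives a first-stage screening. As in AHHK, a type 1 error is to report identification when no candidate is valid, and a type 2 error is to fail to report it when one is.

The first assumption bounds the weights. Throughout, $\eps\in(0,1/2)$ is fixed.
\begin{assumption}[Overlap]\label{a:overlap}
$\eps\le p_j\le1-\eps$ almost surely for $j=1,\dots,M$.
\end{assumption}

The second assumption says that all $M$ candidates are valid. It is the conditional independence in eq.\ (1) of AHHK.
\begin{assumption}[Valid instruments]\label{a:valid}
$Y\indep Z_j\,|\,W_{[j]}$ for $j=1,\dots,M$, and $0<\E[U^2]<\infty$.
\end{assumption}
This allows for heterogeneous effects and for any heteroskedasticity in $(D,X)$. It implies $\Delta_j=0$, so that the score \eqref{eq:score} equals $r_jU$ at $\theta_j=0$. Let $\sigma_j^2=\E[r_j^2U^2]$.

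The third assumption concerns the estimators and only serves to pass to the limit in $n$.
\begin{assumption}[Estimation]\label{a:est}
As $n\to\infty$, the screening retains $Z_1,\dots,Z_M$ with probability tending to one, and $T_{n,j}=n^{-1/2}\sigma_j^{-1}\sum_{i=1}^n r_j(W_i)U_i+o_{\Prob}(1)$ for each $j$.
\end{assumption}
AHHK also assume consistent screening. The expansion is the linear representation in Theorem 3.1 of \citet{DML}, on which their Theorem 1 rests. It holds in particular when the nuisance functions are known.

By the central limit theorem, $(T_{n,1},\dots,T_{n,M})$ converges in distribution to $T\sim N(0,R)$, where
\[
R_{jk}=\frac{\E[U^2r_jr_k]}{\sigma_j\sigma_k}.
\]
The asymptotic type 2 error is therefore at most
\begin{equation}\label{eq:beta}
\beta(R)=\Prob\Big(\min_{j\le M}|T_j|\ge c\Big),
\end{equation}
with equality if there are no further candidates. The bound of AHHK is $\beta(R)\le\alpha$. We denote by $\mathcal R_M(\eps)$ the set of matrices $R$ generated by distributions satisfying Assumptions \ref{a:overlap} and \ref{a:valid}.

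\section{Dependence between the tests}\label{sec:dep}

The constant that controls $\mathcal R_M(\eps)$ is defined by a problem with a single IV. Let $p$ be a random variable with values in $[\eps,1-\eps]$ and mean $\pi$. Draw a binary variable $Z_0$ with $\Prob(Z_0=1|p)=p$, and put $r=Z_0/p-(1-Z_0)/(1-p)$. Let $\nu_z$ be the law of $r$ given $Z_0=z$. Every coupling $(A_1,A_0)$ of $\nu_1$ and $\nu_0$ satisfies
\begin{equation}\label{eq:decomp}
\E[r^2]=\pi(1-\pi)\,\E[(A_1-A_0)^2]+\E[(\pi A_1+(1-\pi)A_0)^2].
\end{equation}
To interpret this identity, suppose that the IVs are independent Bernoulli$(\pi)$ variables, independent of $(A_1,A_0)$, and that $r_j=A_{Z_j}$. The second term is then the covariance of two weights, and the first is the variance specific to each. We minimize the share of the first term:
\begin{equation}\label{eq:v}
v(\eps)=\min_{\text{laws of }p}\ \frac{\pi(1-\pi)\,\mathcal W_2^2(\nu_1,\nu_0)}{\E[r^2]},
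\qquad
\kappa(\eps)=\frac{v(\eps)}{1-v(\eps)}.
\end{equation}
Here $\mathcal W_2^2(\nu_1,\nu_0)$ is the squared Wasserstein distance, that is, the minimum of $\E[(A_1-A_0)^2]$ over all couplings. Appendix \ref{app:t1} shows that the minimum in \eqref{eq:v} is attained and that $4\eps(1-\eps)\le v(\eps)<1$. We drop the argument $\eps$ where convenient.

Our first theorem shows that this special configuration is extremal among all designs. We write $R_J$ for the principal submatrix with indices in $J$, and $\succeq$ for the positive semidefinite order.

\begin{theorem}\label{t:dep}
(i) For every $M$, every $R\in\mathcal R_M(\eps)$ and every $0<\delta\le v/2$, there is a set $J\subseteq\{1,\dots,M\}$ such that
\[
|J|=\big\lfloor\eps^9(\delta/6)^{12}M\big\rfloor\qquad\text{and}\qquad R_J\succeq(v-\delta)I .
\]
(ii) There are $\pi\in(\eps,1-\eps)$ and a random variable $V$ with exponential tails, both depending only on $\eps$, with the following property. For every $M$, the model
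\begin{equation}\label{eq:design}
Z_j\sim\mathrm{Bernoulli}(\pi),\qquad D=\sum_{j=1}^MZ_j+V,\qquad Y=D+U,\qquad U\sim N(0,1),
\end{equation}
with $Z_1,\dots,Z_M,V,U$ independent and $X$ empty, satisfies Assumptions \ref{a:overlap} and \ref{a:valid} and has $R=vI+(1-v)\mathbf 1\mathbf 1^T$.
\end{theorem}

By part (i), the statistics in $J$ are distributed as the sum of a Gaussian vector and independent $N(0,v-\delta)$ noise. By part (ii), no larger constant can replace $v$. The extremal design is an ideal experiment: the IVs are randomized independently, each has first-stage coefficient one, and there is no confounding.\footnote{The same matrix can be approached with a binary treatment. Take an independent $X_1\sim\mathrm{Bernoulli}(t)$ and put $X_2=(1-X_1)(\sum_jZ_j+V)$, $\Prob(D=1|X,Z)=1/2+tX_1\sum_jZ_j/M$ and $Y=D+U$. On $\{X_1=0\}$ the $p_j$ are those of \eqref{eq:design}. On $\{X_1=1\}$ they tend to $\pi$ uniformly as $t\to0$. Hence overlap holds for small $t$, and $R$ converges to the matrix in part (ii).} The tests are dependent only because they all condition on the treatment.

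The next theorem gives the size of the constant.

\begin{theorem}\label{t:cube}
For every $\eps\in(0,1/2)$,
\[
\kappa(\eps)\ge\min\Big\{1,\ 3\Big(\frac{\eps}{1-\eps}\Big)^{1/3}\Big\}.
\]
As $\eps\to0$, both $\kappa(\eps)$ and $v(\eps)$ equal $3\eps^{1/3}+O(\eps^{2/3})$.
\end{theorem}

The cube root is a collective effect and cannot be obtained by bounding single correlations. Two of the statistics can have correlation $1-O(\eps)$.\footnote{Let $(Z_1,Z_2)$ be independent of $(Y,D,X)$, with probability proportional to $\eps/(1-\eps)$ for the value $(1,1)$ and to one for each other value. Then $r_1=r_2=1/\eps$ on an event with probability of order $\eps$, and $|r_1|,|r_2|\le2$ elsewhere.} In contrast, the two theorems show that the correlation shared by all of $M$ statistics is at most about $1-3\eps^{1/3}$ when $M$ is large.

\section{Error bounds for the identification test}\label{sec:err}

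\subsection{Type 2 error}

For $s\in(0,1)$ and independent standard normal variables $N_0,N_1,\dots$, let
\[
\beta_m(s)=\Prob\Big(\min_{1\le j\le m}\big|\sqrt{1-s}\,N_0+\sqrt s\,N_j\big|\ge c\Big),\qquad \beta_0(s)=1 .
\]
This is the value of \eqref{eq:beta} for $m$ statistics with common correlation $1-s$.

\begin{theorem}\label{t:power}
Fix $\alpha\in(0,1)$.

(i) For every $M$ and $0<\delta\le v/2$, with $m=\lfloor\eps^9(\delta/6)^{12}M\rfloor$,
\[
\beta_M(v)\le\sup_{R\in\mathcal R_M(\eps)}\beta(R)\le\beta_m(v-\delta).
\]
Consequently, as $M\to\infty$,
\[
\sup_{R\in\mathcal R_M(\eps)}\beta(R)=M^{-\kappa(\eps)+o(1)},
\]
and the design of Theorem \ref{t:dep}(ii) attains this rate.

(ii) If the conditional independence in Assumption \ref{a:valid} is weakened to $\Delta_j=0$ for all $j$, the supremum of $\beta(R)$ equals $\alpha$ for every $M$.
\end{theorem}

AHHK define their set of valid IVs by $\Delta_j=0$, so part (ii) shows that their Theorem 3 is sharp as stated. Part (i) gives the exact exponent of the improvement under the full conditional independence from which they start. The lower bound is informative for every $M$. The upper bound becomes informative only for very large $M$, as we have not optimized the proportion in Theorem \ref{t:dep}.

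\subsection{Type 1 error}

Theorem 2 of AHHK concerns a fixed distribution. To study the type 1 error uniformly, we take a distribution satisfying Assumptions \ref{a:overlap} and \ref{a:valid} and add small direct effects to the outcome:
\begin{equation}\label{eq:local}
Y^h=Y+n^{-1/2}\sum_{j=1}^Mh_j\sigma_jZ_j,\qquad h\in\mathbb R^M .
\end{equation}
Candidate $j$ now violates validity by $h_j$ standard errors, and it is valid exactly when $h_j=0$. Since $\Delta_j=h_j\sigma_j/\sqrt n$ and $U$ is unchanged, the statistics computed from \eqref{eq:score} with the true nuisance functions converge to $N(h,R)$. We therefore consider the problem of observing $T\sim N(h,R)$ and testing
\begin{equation}\label{eq:hyp}
H_0:\ \min_j|h_j|\ge b\qquad\text{against}\qquad H_1:\ \min_j|h_j|=0 .
\end{equation}
Tests may be randomized and may use $R$. The total error of a test is the sum of its maximal type 1 error and its maximal type 2 error. Ignoring the data gives total error one.

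\begin{theorem}\label{t:size}
Fix $a>0$ and let $b=\sqrt{2a\log M}$. For each $M$, take any distribution satisfying Assumptions \ref{a:overlap} and \ref{a:valid}.

(i) If $a<v$, the smallest total error in \eqref{eq:hyp} tends to one as $M\to\infty$.

(ii) If $a>v$ and the distributions are those of Theorem \ref{t:dep}(ii), the rule of AHHK with $c=(\log M)^{1/4}$ has total error tending to zero. If $a>1$, this holds for any choice of the distributions.

(iii) Let $U$ be standard normal and independent of $W$, and let $a<4\eps(1-\eps)$. Consider tests that use the raw sample to distinguish \eqref{eq:local} with $h=b\mathbf 1$ from the distributions that have the same law of $W$ and satisfy $Y\indep Z_j\,|\,W_{[j]}$ for some $j$. Their smallest total error tends to one when first $n$ and then $M$ tend to infinity.
\end{theorem}

A known IV detects violations of a constant number of standard errors. Learning the IV among $M$ candidates inflates this number by a factor of order $\sqrt{\log M}$, and no correlation between the candidates that respects overlap can remove the factor. For rules based on the $M$ statistics, $v$ is the exact constant of the most favourable design. We do not claim that the constant in part (iii) is sharp.

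\section{Numerical example}\label{sec:ex}

A nearly extremal design can be written down explicitly. Put $\eta=1-\pi$ and $\Lambda=(1-\eps)/\eps$. Choose $\pi\ge1/2$ and $q\in(0,1)$ with $\eta q/\pi\ge1/\Lambda$, and let $L=\Lambda\pi/\eta$. In model \eqref{eq:design}, let $V$ be integer valued with
\[
\Prob(V=i)\propto q^{i}\quad(i\ge0),\qquad \Prob(V=i)\propto L^{i}\quad(i\le0),
\]
where the constant of proportionality is the same on both sides. By Bayes' rule, $p_j=\eps$ if $Z_j+V\le0$ and $p_j=\pi/(\pi+\eta q)$ otherwise, so overlap holds. Appendix \ref{app:t2} shows that all correlations equal $1/(1+\Gamma)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\chi^{-1}+\eta^4L+\pi^4/q-2\pi^2\eta^2}{\pi\eta\,(\eta^2L+\pi^2/q+2\pi\eta)},\qquad \chi=(1-q)(1-1/L).
\end{equation}
By Lemma \ref{l:equi} in Appendix \ref{app:t3}, the type 2 error is $M^{-\Gamma+o(1)}$.

Take $\eps=0.01$, the trimming threshold in the application of AHHK. The values $\pi=0.7$ and $q=0.3$ give $L=231$, $\Gamma\approx0.838$ and a correlation of about $0.544$. Together with Theorem \ref{t:cube}, this yields
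\[
0.64\le\kappa(0.01)\le0.84,\qquad 0.39\le v(0.01)\le0.46 .
\]
At this level of overlap, the worst-case type 2 error thus decays more slowly than $1/M$. The gap to independence is already large for $M=10$ and $\alpha=0.3$. Given any value of the common factor with $|N_0|\ge2.5$, the tests reject independently, each with probability above $0.88$. The type 2 error therefore exceeds $0.012\cdot0.88^{10}>0.003$, which is more than 500 times $\alpha^{10}$.

The cube root is a property of the doubly robust score. If one instead regresses $Y$ on a constant, $D$ and $Z$ in model \eqref{eq:design}, the least squares coefficients of $Z$ have asymptotic covariance $I/(\pi\eta)+\mathbf 1\mathbf 1^T/\Var(V)$. The exponent for their t-statistics is then $\Var(V)/(\pi\eta)$. For $\pi=1/2$ and $q=1/\Lambda$, it equals $8\eps(1-\eps)/(1-2\eps)^2$, which is about $0.08$ at $\eps=0.01$.

\section{Conclusion}\label{sec:con}

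We have determined how dependent the leave-one-out tests of AHHK can be when there are many binary IVs that satisfy overlap and conditional independence. One constant $v(\eps)$ gives both the exponent of the worst-case type 2 error and the best-case detection threshold for rules based on the test statistics. Since $r_jU$ is also the influence function of the usual doubly robust estimator of the effect of $Z_j$ under Assumption \ref{a:valid}, Theorem \ref{t:dep} equally describes the null distribution in studies that test many binary exposures, each adjusted for all others. Multivalued IVs and limits in which $M$ grows jointly with $n$ are not covered. We also do not have a closed form for $v(\eps)$ at fixed $\eps$.

\appendix

\section{Literature review}\label{app:lit}

Our paper belongs to the literature on testing identification with instruments. \citet{dLJ} test unconfoundedness given a valid IV, and \citet{HK} test both conditions jointly for a prespecified IV. \citet{EHS} and AHHK search over candidates. The closest result to ours is Theorem 3 of AHHK. Its bound $\alpha$ is the level bound of an intersection-union test \citep{Berger}, which holds under arbitrary dependence. \citet{RSSW} and \citet{URBY} show that nearly unfaithful distributions prevent uniform causal conclusions from independence tests. Theorem \ref{t:size} concerns a different obstacle, namely the cost of the search when all violations have a given size.

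A second strand studies doubly robust statistics. \citet{BCCW} provide simultaneous inference for many parameters, taking the correlation matrix as something to be estimated. \citet{Dorn} studies a single t-statistic under weak overlap. \citet{DAmour} use information inequalities to derive consequences of overlap for one treatment with many covariates. We ask instead which correlation matrices are possible when each of many binary variables satisfies overlap given all others.

The polynomial decay of equicorrelated Gaussian orthant probabilities is known, see \citet{RR} and \citet{PSZ}. Lemma \ref{l:equi} is a two-sided version of this fact. \citet{LY} bound the lower tail of a Gaussian maximum in terms of the largest pairwise correlation, and they also combine such bounds with restricted invertibility. These results take conditions on $R$ as given. Our contribution is to derive the sharp condition on $R$ from overlap.

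Finally, our proofs borrow several ideas. Obtaining approximate independence from the chain rule for mutual information follows \citet{Mont}, and the use of a Gaussian channel for this purpose follows \citet{EAM}. The link between independence constraints and Wasserstein barycenters is known from fair regression \citep{Chzhen,LLR}. Restricted invertibility is due to \citet{BT}, and we use the version of \citet{SS}. The recursion that defines $V$ in Theorem \ref{t:dep}(ii) is an asymmetric form of the construction of canonical noise in differential privacy by \citet{AV}. Lemma \ref{l:needle} is the standard lower bound for detecting one shifted Gaussian coordinate, see e.g.\ \citet{IS}.

\section{Proof of Theorem \ref{t:dep}}\label{app:t1}

We write $\|\cdot\|_2$ for the $L_2$ norm of a random variable and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information in nats. We use the standard fact that on the real line $\mathcal W_2$ is attained by the monotone coupling.

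\subsection*{Properties of $v$}

The laws on $[\eps,1-\eps]$ form a weakly compact set. The quantities $\pi$, $\nu_1$, $\nu_0$ and $\E[r^2]=\E[1/(p(1-p))]$ depend continuously on the law of $p$. Both $\nu_z$ are supported in $[-1/\eps,1/\eps]$, so $\mathcal W_2(\nu_1,\nu_0)$ is continuous too. Hence the minimum in \eqref{eq:v} is attained.

The means of $\nu_1$ and $\nu_0$ are $1/\pi$ and $-1/(1-\pi)$. The numerator in \eqref{eq:v} is therefore at least $1/(\pi(1-\pi))\ge4$, which gives $v\ge4\eps(1-\eps)$. If $p$ is constant, the ratio in \eqref{eq:v} equals one. If not, $\pi A_1+(1-\pi)A_0$ is nonconstant under the monotone coupling, and by \eqref{eq:decomp} the ratio is below one. Thus $v<1$, and every minimizing $p$ is nonconstant.

\subsection*{Proof of part (i)}

\emph{Step 1: removing the outcome.} Condition on $(D,X)$. By Assumption \ref{a:overlap}, if a value of $Z$ has positive probability, then so does every value that differs from it in one coordinate. Hence all $2^M$ values have positive probability. By Assumption \ref{a:valid}, the conditional law of $Y$ given $W$ does not change when one coordinate of $Z$ is switched. It follows that $\mu(W)$ and $\E[U^2|W]$ are functions of $(D,X)$ only.

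Reweight the law of $W$ by the density $\E[U^2|W]/\E[U^2]$. This leaves the conditional law of $Z$ given $(D,X)$ unchanged, and with it all $p_j$ and $r_j$. We work under the reweighted law for the rest of part (i). The vector $u$ with entries $u_j=r_j/\|r_j\|_2$ then has mean zero and covariance $R$. Note that $\|r_j\|_2\ge2$ and $|r_j|\le1/\eps$.

\emph{Step 2: one instrument.} Let $\mathcal G_j$ be the $\sigma$-field generated by $D,X,Z_1,\dots,Z_{j-1}$.

\begin{lemma}\label{l:one}
Let $F$ be any random variable with $|F|\le1/\eps$, defined jointly with $W$. Then
\[
\|r_j-F\|_2\ge\sqrt v\,\|r_j\|_2-\frac2\eps\Big(\frac{I(Z_j;F|\mathcal G_j)}2\Big)^{1/4}.
\]
\end{lemma}

\begin{proof}
On an extended probability space, construct $F'$ such that, given $(\mathcal G_j,Z_j)$, the pair $(F,F')$ is a maximal coupling of the law of $F$ given $(\mathcal G_j,Z_j)$ and the law of $F$ given $\mathcal G_j$. Then $F'\indep Z_j\,|\,\mathcal G_j$. By the inequalities of Pinsker and Jensen, $\Prob(F\ne F')\le(I(Z_j;F|\mathcal G_j)/2)^{1/2}$. As $|F-F'|\le2/\eps$, it suffices to show that $\|r_j-F'\|_2^2\ge v\|r_j\|_2^2$.

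Condition on $\mathcal G_j$. Both $\mathcal G_j$ and $p_j$ are determined by $W_{[j]}$, so $\Prob(Z_j=1|\mathcal G_j,p_j)=p_j$. The conditional law of $(p_j,Z_j)$ is thus one of those in \eqref{eq:v}. Let $\pi,\nu_1,\nu_0$ refer to this conditional law, and let $\lambda$ be the conditional law of $F'$. Given also $Z_j=z$, the pair $(r_j,F')$ is a coupling of $\nu_z$ and $\lambda$. Hence
\begin{align*}
\E[(r_j-F')^2|\mathcal G_j]
&\ge\pi\,\mathcal W_2^2(\nu_1,\lambda)+(1-\pi)\,\mathcal W_2^2(\nu_0,\lambda)\\
&\ge\pi(1-\pi)\big(\mathcal W_2(\nu_1,\lambda)+\mathcal W_2(\nu_0,\lambda)\big)^2\\
&\ge\pi(1-\pi)\,\mathcal W_2^2(\nu_1,\nu_0)\ \ge\ v\,\E[r_j^2|\mathcal G_j].
\end{align*}
Taking expectations completes the proof.
\end{proof}

\emph{Step 3: the leading principal components.} Put $t=\delta/6$ and $K=t^{-10}\eps^{-8}$. Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $R$, which sum to $M$. Let $\Pi$ be the orthogonal projection onto the eigenvectors with $\lambda_i>K$. Define $f=\Pi u$ and $\tilde f=f+tN$, where $N\sim N(0,I)$ is independent of $W$.

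The Gaussian law maximizes entropy for a given covariance, and $\log(1+x)\le\sqrt x$ for $x\ge0$. Therefore
\[
I(W;\tilde f)\le\frac12\sum_{\lambda_i>K}\log\Big(1+\frac{\lambda_i}{t^2}\Big)
\le\frac1{2t}\sum_{\lambda_i>K}\frac{\lambda_i}{\sqrt K}
\le\frac{M}{2t\sqrt K}=\frac{M(t\eps)^4}{2}.
\]
With $I_j=I(Z_j;\tilde f|\mathcal G_j)$, the chain rule gives
\begin{equation}\label{eq:chain}
\sum_{j=1}^MI_j=I(Z;\tilde f|D,X)\le I(W;\tilde f)\le\frac{M(t\eps)^4}2 .
\end{equation}

Let $F_j$ be $\|r_j\|_2\tilde f_j$ truncated to $[-1/\eps,1/\eps]$. Truncation does not increase the distance to $r_j$, and $I(Z_j;F_j|\mathcal G_j)\le I_j$ by data processing. Lemma \ref{l:one} and $\|r_j\|_2\ge2$ give
\[
\|u_j-f_j\|_2\ge\|u_j-\tilde f_j\|_2-t\ge\sqrt v-t-\eps^{-1}(I_j/2)^{1/4}.
\]
By \eqref{eq:chain} and concavity, the average of $\eps^{-1}(I_j/2)^{1/4}$ over $j$ is at most $t$. The average of $\|u_j-f_j\|_2$ is thus at least $\sqrt v-2t>0$. The covariance matrix $R'=(I-\Pi)R$ of $u-f$ consequently satisfies
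\[
\tr R'\ge M(\sqrt v-2t)^2\ge M(v-4t),\qquad \|R'\|_{\mathrm{op}}\le K,\qquad R\succeq R' .
\]

\emph{Step 4: selecting $J$.} We use Theorem 2 of \citet{SS} in the following form. For every nonzero positive semidefinite $M\times M$ matrix $A$ and every $t\in(0,1)$, there is a set $J$ with
\[
|J|\ge\big\lfloor t^2\tr A/\|A\|_{\mathrm{op}}\big\rfloor\qquad\text{and}\qquad A_J\succeq(1-t)^2\,\frac{\tr A}M\,I .
\]
(This is their statement for the operator $A^{1/2}$ and the standard basis.) Apply it to $R'$. Since $v-4t\ge v/2\ge\eps$, we obtain $|J|\ge\lfloor t^{12}\eps^9M\rfloor$ and
\[
R_J\succeq R'_J\succeq(1-t)^2(v-4t)I\succeq(v-6t)I=(v-\delta)I .
\]
The last bound is inherited by subsets of $J$, which proves part (i).

\subsection*{Proof of part (ii)}

Let $p$ attain the minimum in \eqref{eq:v}. As $p$ is nonconstant, $\pi\in(\eps,1-\eps)$. Let $x(\omega)$, $0<\omega<1$, be the quantile function of $p$ given $Z_0=1$, and define
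\[
\ell(\omega)=\frac{\pi\,(1-x(\omega))}{(1-\pi)\,x(\omega)},\qquad H(\omega)=\int_0^\omega\ell(s)\,ds .
\]
The law of $p$ given $Z_0=0$ has density $\pi(1-p)/((1-\pi)p)$ with respect to its law given $Z_0=1$. Hence, for bounded measurable $\varphi$,
\begin{equation}\label{eq:cov}
\int_0^1\varphi(x(\omega))\,\ell(\omega)\,d\omega=\E[\varphi(p)|Z_0=0].
\end{equation}
In particular, $H(1)=1$. The function $\ell$ is nonincreasing, bounded away from zero and infinity, and not almost everywhere constant. Thus $H$ is a concave bi-Lipschitz bijection of $[0,1]$ with $H(\omega)>\omega$ on $(0,1)$. By \eqref{eq:cov}, the nondecreasing function $y=x\circ H^{-1}$ maps the uniform law to the law of $p$ given $Z_0=0$.

Define $G$ to be linear on $[0,1]$ with $G(0)=1/2$ and $G(1)=H(1/2)$. Extend it to $\mathbb R$ by
\[
G(w+1)=H(G(w)).
\]
Concavity gives $H(\omega)\ge2H(1/2)\,\omega$ for $\omega\le1/2$, and $1-H(\omega)\le2(1-H(1/2))(1-\omega)$ for $\omega\ge1/2$. Since $H(1/2)>1/2$, it follows that $G$ is a distribution function with exponential tails. It is locally bi-Lipschitz, and its density satisfies $g(w+1)=\ell(G(w))\,g(w)$ almost everywhere. Let $V$ have distribution function $G$.

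In model \eqref{eq:design}, observing $W_{[j]}$ is equivalent to observing $w=Z_j+V$ and the other IVs, which are independent of $(Z_j,V)$. By Bayes' rule,
\[
\frac{1-p_j}{p_j}=\frac{(1-\pi)\,g(w)}{\pi\,g(w-1)}=\frac{1-\pi}{\pi}\,\ell(G(w-1)),
\]
so that $p_j=x(G(Z_j+V-1))\in[\eps,1-\eps]$. This is Assumption \ref{a:overlap}. Assumption \ref{a:valid} holds because $U$ is independent of $W$.

The variable $\omega=G(V)$ is uniform, and $G(V-1)=H^{-1}(\omega)$. Hence $r_j=A_{Z_j}$ with
\[
A_1=\frac1{x(\omega)},\qquad A_0=-\frac1{1-y(\omega)}.
\]
These variables have laws $\nu_1$ and $\nu_0$, and both are nonincreasing in $\omega$. They therefore attain $\mathcal W_2(\nu_1,\nu_0)$. Given $V$, the $r_j$ are i.i.d.\ with mean $\pi A_1+(1-\pi)A_0$. For $j\ne k$, identity \eqref{eq:decomp} now gives $\E[r_jr_k]=(1-v)\E[r_j^2]$, that is, $R_{jk}=1-v$. \qed

\section{Proof of Theorem \ref{t:cube}}\label{app:t2}

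Take a nonconstant $p$ and any coupling $(A_1,A_0)$ of $\nu_1$ and $\nu_0$. Put $\eta=1-\pi$ and $\Lambda=(1-\eps)/\eps$. Define positive variables $\ell_1,\ell_0$ by
\[
\pi A_1=\pi+\eta\,\ell_1,\qquad \eta A_0=-\eta-\pi/\ell_0 .
\]
Then $\ell_z$ is distributed as the likelihood ratio $\pi(1-p)/(\eta p)$ given $Z_0=z$. It follows that
\[
\E[\ell_1]=\E[1/\ell_0]=1,\qquad \E[1/\ell_1]=\E[1/\ell_0^2],\qquad \ell_1\le L:=\Lambda\pi/\eta .
\]
The variables $\xi=\ell_1-1$ and $\zeta=1-1/\ell_0$ have mean zero. They satisfy $\pi A_1+\eta A_0=\eta\xi+\pi\zeta$ and $\pi\eta(A_1-A_0)=1+\eta^2\xi-\pi^2\zeta$. The ratio of the first to the second term in \eqref{eq:decomp} is therefore
\begin{equation}\label{eq:ratio}
\Gamma=\frac{1+\E[(\eta^2\xi-\pi^2\zeta)^2]}{\pi\eta\,\E[(\eta\xi+\pi\zeta)^2]},
\end{equation}
and $\kappa(\eps)$ is the minimum of $\Gamma$ over laws and couplings. We also have
\begin{equation}\label{eq:cross}
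\E[\xi\zeta]=1-\E[\ell_1/\ell_0]\le1 .
\end{equation}

\emph{Lower bound.} Replacing $(p,Z_0)$ by $(1-p,1-Z_0)$ changes only the sign of $r$. We may thus assume that $w=\eta/\pi\le1$, so that $L=\Lambda/w>1$. Put $e_1=\E[\xi^2]$ and $e_0=\E[\zeta^2]>0$. By the Cauchy--Schwarz inequality,
\[
(L-1)^2=\E[L-\ell_1]^2\le\E[(L-\ell_1)\ell_1]\ \E[(L-\ell_1)/\ell_1]=(L-1-e_1)(L-1+Le_0).
\]
Rearranging gives
\begin{equation}\label{eq:e1}
e_1\le\frac{(L-1)Le_0}{L-1+Le_0}\le\frac\Lambda w\cdot\frac{e_0}{1+e_0}.
\end{equation}

Let $k=\min\{1,3\Lambda^{-1/3}\}$. Subtract $k$ times the denominator of \eqref{eq:ratio} from its numerator and divide by $\pi^4=(1+w)^{-4}$. The result is
\[
S=(1+w)^4-2w^2(1+k)\,\E[\xi\zeta]+(1-kw)\,e_0-w^3(k-w)\,e_1 ,
\]
and we must show that $S\ge0$. By \eqref{eq:cross} and $k\le1$, the first two terms sum to at least $(1+w)^4-4w^2\ge(1+w)^2$. Moreover, $1-kw\ge(1-w)^2$. The first three terms hence sum to at least
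\[
(1+w)^2+(1-w)^2e_0\ge\frac{\big((1+w)+(1-w)\big)^2}{1+1/e_0}=\frac{4e_0}{1+e_0},
\]
again by Cauchy--Schwarz. If $w\ge k$, this proves $S\ge0$. If $w<k$, we use \eqref{eq:e1} and $w^2(k-w)\le4k^3/27$ to obtain
\[
w^3(k-w)\,e_1\le\frac{4\Lambda k^3}{27}\cdot\frac{e_0}{1+e_0}\le\frac{4e_0}{1+e_0}.
\]
Thus $S\ge0$ in both cases, and $\kappa(\eps)\ge k$.

\emph{Upper bound.} In the example of Section \ref{sec:ex}, $r_j=A_{Z_j}$ for functions $A_1,A_0$ of $V$. Since $V$ is independent of $Z$, they form a coupling of $\nu_1$ and $\nu_0$, and by \eqref{eq:decomp} all correlations equal $1/(1+\Gamma)$. Here $\ell_1$ equals $L$ for $V\le-1$ and $q$ otherwise, while $\ell_0$ equals $L$ for $V\le0$ and $q$ otherwise. The variance of a centred two-point variable is the product of its two absolute values, so
\[
e_1=(L-1)(1-q)=L\chi,\qquad e_0=(1-1/L)(1/q-1)=\chi/q .
\]
Further, $\Prob(V=0)=(1-q)(L-1)/(L-q)$, and $\ell_1=\ell_0$ unless $V=0$. By \eqref{eq:cross}, $\E[\xi\zeta]=\Prob(V=0)(1-q/L)=\chi$. Substituting in \eqref{eq:ratio} gives \eqref{eq:Gamma}.

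Now take $q=1/2$ and $\eta=2\eps^{1/3}$, which is admissible for small $\eps$. The terms $\chi^{-1}$, $\eta^4L$ and $\pi^4/q$ equal $2$, $8$ and $2$ up to $O(\eps^{1/3})$. The numerator of \eqref{eq:Gamma} is therefore $12+O(\eps^{1/3})$. The denominator is $4\eps^{-1/3}(1+O(\eps^{1/3}))$. Hence $\kappa(\eps)\le3\eps^{1/3}+O(\eps^{2/3})$, which matches the lower bound. The expansion of $v$ follows from $v=\kappa/(1+\kappa)$. \qed

\section{Proof of Theorem \ref{t:power}}\label{app:t3}

For $s\in(0,1)$, let $\psi_s(x)=\Prob(|x+\sqrt sN_1|<c)$. Then $\beta_m(s)=\E[(1-\psi_s(F))^m]$ with $F\sim N(0,1-s)$.

\begin{lemma}\label{l:equi}
For fixed $s\in(0,1)$ and $c>0$, we have $\beta_m(s)=m^{-s/(1-s)+o(1)}$ as $m\to\infty$.
\end{lemma}

\begin{proof}
The function $\psi_s$ is even and decreasing in $|x|$, with $\log\psi_s(x)\sim-x^2/(2s)$ as $|x|\to\infty$. Fix $t\in(0,1)$ and put $x_\pm=\sqrt{2s(1\pm t)\log m}$. Then $m\psi_s(x_\pm)=m^{\mp t+o(1)}$, and so
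\[
(1-o(1))\,\Prob(|F|\ge x_+)\le\beta_m(s)\le\Prob(|F|\ge x_-)+\exp(-m^{t+o(1)}).
\]
Since $\Prob(|F|\ge x_\pm)=m^{-(1\pm t)s/(1-s)+o(1)}$, the claim follows by letting $t\to0$.
\end{proof}

\emph{Part (i).} The lower bound is Theorem \ref{t:dep}(ii). For the upper bound, assume $m\ge1$, take $J$ from Theorem \ref{t:dep}(i) and put $s=v-\delta$. The vector $(T_j)_{j\in J}$ is distributed as $(F_j+\sqrt sN_j)_{j\in J}$, where $(F_j)\sim N(0,R_J-sI)$ is independent of the $N_j$. Each $F_j$ has variance $1-s$. By H\"older's inequality,
\[
\beta(R)\le\E\Big[\prod_{j\in J}(1-\psi_s(F_j))\Big]\le\prod_{j\in J}\E\big[(1-\psi_s(F_j))^m\big]^{1/m}=\beta_m(s).
\]
For fixed $\delta$, we have $\log m\sim\log M$. The rate follows from Lemma \ref{l:equi} by letting first $M\to\infty$ and then $\delta\to0$.

\emph{Part (ii).} We always have $\beta(R)\le\Prob(|T_1|\ge c)=\alpha$. For the converse, let the $Z_j$ be independent fair coins. Let $D$ be binary with $\Prob(D=1|Z)=1/2+t\sum_jZ_j/M$ for a small $t>0$, so that every IV is relevant. As $t\to0$, all $p_j$ tend to $1/2$ uniformly, and overlap holds for small $t$. Let $C$ be the event $\{D=Z_1=\dots=Z_M=1\}$, and put $Y=D+(1_C+t)N_0$ with $N_0$ independent of $W$. Then $\Delta_j=0$ for all $j$, and $\E[U^2r_jr_k]\to4\cdot2^{-M-1}$ for all $j,k$ as $t\to0$. Hence $R\to\mathbf 1\mathbf 1^T$ and $\beta(R)\to\alpha$. \qed

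\section{Proof of Theorem \ref{t:size}}\label{app:t4}

\begin{lemma}\label{l:needle}
Let $t\in(0,1)$ and $L_j=\exp(s_jN_j-s_j^2/2)$ for $j=1,\dots,m$, where the $N_j$ are independent standard normal and $s_j^2\le2(1-t)\log m$. Then their average $\bar L$ satisfies $\E|\bar L-1|^{1+t}\le4m^{-t^3}$.
\end{lemma}

\begin{proof}
For independent centred variables $B_j$ and $1\le\rho\le2$, \citet{vBE} show that $\E|\sum_jB_j|^\rho\le2\sum_j\E|B_j|^\rho$. We apply this with $B_j=L_j-1$ and $\rho=1+t$. The claim follows from
\[
\E|L_j-1|^{1+t}\le1+\E[L_j^{1+t}]\le2\exp\big(t(1+t)s_j^2/2\big)\le2m^{t-t^3}.\qedhere
\]
\end{proof}

\emph{Part (i).} Choose $\delta\le v/2$ with $s=v-\delta>a$. Take $J$ from Theorem \ref{t:dep}(i) and put $m=|J|$. We use two priors. Under the first, $h_J=b\mathbf 1$. Under the second, one uniformly chosen coordinate of this vector is set to zero. Under both, the coordinates of $h$ outside $J$ are independent $N(0,\tau^2)$.

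Let $\tau\to\infty$ with $M$ fixed. The second prior is supported on $H_1$, and the probability of $H_0$ under the first tends to one. Given $h_J$ and the noise $T-h$, the vector $T_{J^c}$ is a fixed translate of $N(0,\tau^2I)$. Under either prior, the total variation distance between the laws of $T$ and $(T_J,h_{J^c})$ therefore tends to zero, and $h_{J^c}$ is independent of $T_J$. It follows that the total error of every test is at least one minus the total variation distance between the two laws of $T_J$.

Since $R_J\succeq sI$, we can generate $T_J$ by adding independent noise to a draw from $N(h_J,sI)$. The distance is thus at most its value for covariance $sI$. That value is $\E|\bar L-1|/2$, with $s_j=b/\sqrt s$ in Lemma \ref{l:needle}. As $a<s$ and $\log m\sim\log M$, the condition of the lemma holds for some fixed $t>0$ and all large $M$. The distance therefore tends to zero.

\emph{Part (ii).} Under $H_1$, the probability of not reporting identification is at most $\Prob(|N_1|\ge c)\to0$. Under $H_0$, reporting identification requires $\max_j|T_j-h_j|>b-c$, and the law of this maximum does not depend on $h$. By a union bound, the maximum is at most $(1+o_{\Prob}(1))\sqrt{2\log M}$ for any $R$, which settles the case $a>1$. For the matrix in Theorem \ref{t:dep}(ii), we can write $T_j-h_j=\sqrt{1-v}\,N_0+\sqrt v\,N_j$. The maximum is then at most $(1+o_{\Prob}(1))\sqrt{2v\log M}$, which settles the case $a>v$.

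\emph{Part (iii).} Let $\pi_j=\Prob(Z_j=1|D,X,Z_1,\dots,Z_{j-1})$ and $d_j=b\sigma_j(Z_j-\pi_j)$. As the $j$th alternative, take the outcome $Y^h-n^{-1/2}d_j$ with $h=b\mathbf 1$. Its regression function does not depend on $Z_j$, and its error $U$ is independent of $W$. Candidate $j$ is therefore valid.

The $d_j$ are martingale differences and hence uncorrelated. Since $\sigma_j^2\le1/(\eps(1-\eps))$ and $\E[(Z_j-\pi_j)^2]\le1/4$, we have
\[
s_j^2:=\E[d_j^2]\le\frac{2a\log M}{4\eps(1-\eps)} .
\]
Under the null, the likelihood ratio of the $j$th alternative is
\[
\exp\Big(-n^{-1/2}\sum_{i=1}^nd_j(W_i)U_i-\frac1{2n}\sum_{i=1}^nd_j(W_i)^2\Big).
\]
As $n\to\infty$, these $M$ ratios converge jointly in distribution to the independent variables $L_j$ of Lemma \ref{l:needle}. The total variation distance between the null and the uniform mixture of the alternatives is the null expectation of $(1-\bar L_n)_+$, where $\bar L_n$ is the average likelihood ratio. This is a bounded continuous function of the ratios, so the distance converges to $\E[(1-\bar L)_+]$. Since $a<4\eps(1-\eps)$, Lemma \ref{l:needle} shows that this limit tends to zero as $M\to\infty$. \qed

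\end{document}
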